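# ON THE UNIFORM ANGLE PRIOR IN BAYESIAN MULTIPLE INDEX MODELS: A HIDDEN $k\log k$ PENALTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian index models often describe each index by hyper-spherical angles with independent uniform priors. We ask how the posterior depends on the order in which the $p$ covariates are listed. We treat the continuous, binary and categorical models of Liang (2022), with uniformly bounded Lipschitz ridge functions and an error scale in a compact interval. For any $p$, the posterior concentrates near the approximate minimizers of a penalized Kullback–Leibler criterion, in which an index that uses the last $k$ covariates pays $\frac12k\log k$.

We derive three consequences for standard normal covariates. First, a single index that is evenly spread, or carried by the first few covariates, is missed entirely below an explicit multiple of $p\log p$ observations and recovered above it. Under the uniform prior on the sphere, $n\gg p$ suffices. Second, for a continuous single-index spline model whose loadings decay polynomially from the last covariate, we find the exact constant in the posterior error and show that credible balls miss the truth. Third, in the same model with $o(p)$ relevant covariates listed first and $p\ll n\le p^{O(1)}$, samplers that start from uniform angles and update one angle at a time need at least $p^{(1/2-o(1))p}$ steps to find the index.

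# CHAPTER 1. INTRODUCTION

A regression with many covariates becomes easier to estimate and interpret when the response depends on a few linear combinations of them. The multi-index additive model, or projection pursuit regression (Friedman & Stuetzle, 1981), has the form

$$Y_i=f_1(X_i'\beta_1)+\cdots+f_D(X_i'\beta_D)+e_i, \tag{1.0-1}$$

where the indexes $\beta_d$ are unit vectors in $\mathbb R^p$ and the ridge functions $f_d$ are unknown. Polar coordinates remove the unit-norm constraint, and Park et al. (2005) and Dhara et al. (2020) used them for Bayesian single-index models. Liang (2022) gave the angles independent uniform priors in (1.0-1) and in its binary and categorical counterparts.

It is well known that uniform angles do not give a uniform direction. The last loading has prior second moment $1/2$, the one before it $1/4$, and so on. For fixed $p$ the data eventually override this preference. We ask how much data that takes, and what the posterior estimates until then.

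The existing theory gives upper bounds on the error. Dhara et al. (2020) treated a fixed number of covariates. The squared prediction rate of Liang (2022) contains the term $(\log n)^{D(p-1)+1}/n$, which is informative only when $p$ grows very slowly. Alquier & Biau (2013) and Roy et al. (2020) allowed large $p$ through priors designed for sparsity, the latter by a spike-and-slab prior on the angles. We know of no result that locates the posterior under the uniform angle prior when $p$ grows.

In this article we show that this prior selects among nested models. It acts like the criterion of Schwarz (1978) with $\frac12k\log k$ in place of $\frac12k\log n$, although it has no dimension parameter and gives every smaller model probability zero. The constant $\frac12$ is exact, so the result yields failure as well as success.

For example, suppose that a continuous response depends on one of $p$ standard normal covariates, with signal-to-noise ratio $v$. If that covariate is listed last, the posterior finds it as $n\to\infty$, however large $p$ is. If it is listed first, the posterior switches from missing it to finding it at

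$$n\sim\frac{p\log p}{\log(1+v)}.$$

Related phenomena are known in other settings. Reeves et al. (2019) found an all-or-nothing transition in sparse linear regression. Theirs is a limit on all estimators, whereas ours is caused by the prior. Logarithmic losses and the coverage of credible sets have been studied for priors with an explicit random truncation level (Arbel et al., 2013; Rousseau & Szabó, 2020). Our main proof follows the scheme of tests, shells and prior mass ratios of Ghosal et al. (2000), sharpened to retain the leading constants.

Chapter 2 gives the models and the general theorem. Chapter 3 derives the thresholds, the exact error and the sampling bound. Chapter 4 discusses their scope. The proofs are in the appendix.

# CHAPTER 2. THE PENALTY IMPLIED BY THE ANGLE PRIOR

## 2.1 Model Representation and Parametrization

We observe $n$ independent copies of $(X,Y)$. The number $D$ is fixed. The dimension $p\ge3$, the law of $X$ and the true indexes may change with $n$. We consider two models.

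* **Continuous response.** Here $Y\mid X\sim N(g(X),\sigma^2)$ with $g(x)=\sum_df_d(x'\beta_d)$. The intercept is absorbed in the ridge functions.
* **Categorical response.** Here $Y\in\{1,\dots,D+1\}$ and $P(Y=d\mid Y\ge d,X)=\Phi(f_d(X'\beta_d))$ for $d\le D$. We put $g(x)=(f_d(x'\beta_d))_{d\le D}$ and fix the unidentified latent scale at $\sigma=1$. The binary model is the case $D=1$.

Each index is written as

$$\beta=\big(\cos\theta_{p-1}\cdots\cos\theta_1,\ \cos\theta_{p-1}\cdots\cos\theta_2\sin\theta_1,\ \dots,\ \sin\theta_{p-1}\big)', \tag{2.1-1}$$

with $\theta_1\in[0,\pi]$ and the other angles in $[-\pi/2,\pi/2]$. It ranges over the half-sphere $\mathbb S$ on which the second coordinate is nonnegative.

Let $r_k(\beta)$ be the Euclidean norm of the first $p-k$ coordinates of $\beta$. Thus $r_0=1$ and $r_p=0$, and $r_k=\cos\theta_{p-1}\cdots\cos\theta_{p-k}$ for $k\le p-2$. The **depth** $k(\beta)$ is the least $k$ with $r_k(\beta)=0$, so an index of depth $k$ uses only the last $k$ covariates.

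If $r_k(\beta)<1$, the **truncation** $T_k\beta$ keeps the last $k$ coordinates, sets the others to zero and rescales to unit length. It satisfies $|T_k\beta-\beta|\le\sqrt2\,r_k(\beta)$.

## 2.2 Prior Distributions

The angles, the ridge functions and $\sigma$ are independent under the prior $\Pi$. Each angle has a density between two fixed positive constants, which includes the uniform case. In the continuous model, $\sigma$ has a positive continuous density on a compact interval in $(0,\infty)$.

Each $f_d$ has a fixed prior on the functions that are bounded by $L$ and have Lipschitz constant at most $L$. Let $\mathcal F$ be its support for the norm $\|f\|_w=\sup_u|f(u)|/(1+|u|)$. This set is compact.

Write $B=(\beta_1,\dots,\beta_D)$. The parameter $\lambda=(B,f,\sigma)$ ranges over the support of $\Pi$, with distance

$$|\lambda-\tilde\lambda|=\max_d|\beta_d-\tilde\beta_d|+\max_d\|f_d-\tilde f_d\|_w+|\sigma-\tilde\sigma|.$$

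Let $e^{-\psi(\delta)}$ be the infimum of the prior masses of the balls of radius $\delta$ in the $(f,\sigma)$ component. Compactness gives $\psi(\delta)<\infty$ for every $\delta>0$.

Our main example is the **spline prior**. Take B-splines of degree at least one on a fixed finite set of knots, extended by constants outside the knot range. Give their coefficients a positive continuous density on a cube $[-W,W]^m$. The P-spline prior of Lang & Brezger (2004), conditioned on this cube, qualifies. For the spline prior, $\psi(\delta)=O(\log(1/\delta))$ as $\delta\to0$.

## 2.3 Posterior Concentration

Let the true parameter $\lambda_0=(B_0,f_0,\sigma_0)$ lie in the support of $\Pi$. Write $\|\cdot\|$ for the $L^2$ norm under the law of $X$, and $K(\lambda)$ for the Kullback–Leibler divergence $\mathrm{KL}(P_{\lambda_0},P_\lambda)$ of one observation. Define

$$J_n(\lambda)=nK(\lambda)+\frac12\sum_{d=1}^Dk(\beta_d)\log k(\beta_d). \tag{2.3-2}$$

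We examine the posterior at a scale $\epsilon_n\in(0,1]$ with $n\epsilon_n^2\to\infty$.

**Assumptions:**

**A1.** $E(X'u)^2\le L^2$ for every unit vector $u$.

**A2.** $\psi(\delta\epsilon_n)=o(n\epsilon_n^2)$ for each $\delta>0$, and

$$\max_d\min_{1\le k\le p}\Big\{r_k(\beta_{0d})^2+\frac{k\log k}{n}\Big\}=O(\epsilon_n^2).$$

**A3.** There is a constant $C$ such that, for every $\lambda$, the columns of $B$ are within $C(\|g-g_0\|+\epsilon_n)$ of those of $B_0$, up to order and signs.

Assumptions A2 and A3 hold automatically for $\epsilon_n=1$. At finer scales, A2 bounds the cost of the ridge functions and of the true indexes, and A3 is a stable form of identifiability.

**Theorem 1.** *Assume A1–A3, in either model. For $\zeta>0$ let*

$$M_n(\zeta)=\{\lambda:J_n(\lambda)\le\inf J_n+\zeta n\epsilon_n^2\}.$$

*Then, for every $\zeta>0$,*

$$E_0\,\Pi\big(\lambda\text{ is within }\zeta\epsilon_n\text{ of }M_n(\zeta)\mid\text{data}\big)\to1. \tag{2.3-3}$$

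The theorem places no restriction on $p$. Every posterior draw has depth $p$, but with high probability it lies close to a parameter that nearly minimizes (2.3-2).

Since $\inf J_n=O(n\epsilon_n^2)$, both $g$ and the indexes contract at rate $\epsilon_n$. For the spline prior under A1 and A3, the squared rate is

$$\max_d\min_k\Big\{r_k(\beta_{0d})^2+\frac{k\log k}n\Big\}+\frac{a_n\log n}{n},$$

where $a_n\to\infty$ arbitrarily slowly.

# CHAPTER 3. INDEX ESTIMATION UNDER THE NORMAL DESIGN

Let $Z$ denote a standard normal variable. A limit holds *in the posterior* if the posterior probability of any fixed deviation from it tends to zero in probability. We use the following conditions.

**B1.** $X\sim N(0,I_p)$. The true ridge functions and $\sigma_0$ are fixed, no true ridge function is constant, and the least singular value of $B_0$ is bounded away from zero.

**B2.** $\mathcal F$ contains each constant in the range of a true ridge function. In the continuous model, the prior interval for $\sigma$ contains $(\operatorname{Var}Y)^{1/2}$.

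Condition B1 implies A1, and it implies A3 by Lemma 3 in the appendix. Condition B2 lets the model treat an omitted component as noise. Its first part holds for the spline prior.

## 3.1 Sample Size Thresholds

For this section we add one condition.

**B3.** The columns of $B_0$ are orthonormal. For each $t\in(0,1)$, the matrix formed by its last $\lceil tp\rceil$ rows has squared operator norm at most $t+o(1)$. In the continuous model, $E[Zf_{0d}(Z)]\ne0$ for at most one $d$.

The condition on the rows is typical of random orthonormal indexes. It also holds when only the first $o(p)$ covariates are relevant.

For $A\subset\{1,\dots,D\}$, let $I(A)$ be the information lost by omitting the components in $A$:

$$I(A)=\begin{cases}\frac12\log\big(1+\sum_{d\in A}v_d\big)&\text{(continuous)},\\[2pt] \sum_{d\in A}P(Y\ge d)\,I_d&\text{(categorical)}.\end{cases}$$

Here $v_d=\operatorname{Var}f_{0d}(Z)/\sigma_0^2$, and $I_d$ is the mutual information between $Z$ and a Bernoulli variable with success probability $\Phi(f_{0d}(Z))$. We measure recovery of the $d$-th index by $O_d=\max_e|\beta_e'\beta_{0d}|$.

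**Theorem 2.** *Assume B1–B3, $p\to\infty$ and $n/(p\log p)\to\alpha\in(0,\infty)$. Put*

$$\alpha^*=\max_{A\neq\emptyset}\frac{|A|}{2I(A)}. \tag{3.1-1}$$

*(a) Suppose that $2\alpha I(A)-|A|$ has a unique minimizer $A^*$. Then, in the posterior, $O_d\to0$ for $d\in A^*$ and $O_d\to1$ for $d\notin A^*$. In particular, all indexes are recovered if $\alpha>\alpha^*$.*

*(b) If $\alpha<\alpha^*$, there is $c>0$ such that the posterior probability of $\min_dO_d\le1-c$ tends to one in probability.*

For one index, $\alpha^*$ is $1/\log(1+v_1)$ for a continuous response and $1/(2I_1)$ for a binary response. Below the threshold, the posterior index is asymptotically orthogonal to the truth.

In the categorical model each index has its own threshold. In the additive model the thresholds interact, because an omitted component adds to the noise for the others. If all $v_d$ equal $v$, all indexes appear together at $\alpha^*=D/\log(1+Dv)$. The inequalities behind (3.1-1) are those of the Gaussian multiple-access channel (Cover & Thomas, 2006), with each index carrying $\frac12p\log p$ nats.

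The factor $\log p$ is due to the prior. Under the uniform distribution on $\mathbb S$, a ball of fixed radius has mass $e^{-O(p)}$, and $e^{O(p)}$ such balls cover $\mathbb S$. The usual testing argument (Ghosal et al., 2000) then gives consistency as soon as $n/p\to\infty$.

## 3.2 Exact Estimation Error and Credible Sets

At a finer scale, Theorem 1 describes the error of a consistent posterior. Put $\mathcal I=Ef_0'(Z)^2/\sigma_0^2$ and $\operatorname{dist}(\beta,b)=\min_\pm|\beta\pm b|$.

**Theorem 3.** *Consider the continuous model with $D=1$, and assume B1.*

*(a) Let $\epsilon_n\to0$ satisfy A2. With posterior probability tending to one, $\operatorname{dist}(\beta,T_k\beta_0)=o(\epsilon_n)$ for some $k$ that minimizes*

$$C_n(k)=n\mathcal I\,r_k(\beta_0)^2+k\log k$$

*to within $o(n\epsilon_n^2)$.*

*(b) Use the spline prior. Let $\gamma$ be a fixed nonnegative sequence with $\sum_j\gamma_j^2=1$ and $\sum_{j>k}\gamma_j^2\sim ck^{-2s}$, where $c,s>0$. Suppose that the absolute loadings of $\beta_0$ are proportional to $(\gamma_p,\dots,\gamma_1)$ and that $p\ge n^{1/(2s+1)}$. Put*

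$$k_n=\Big\lfloor\big\{2s(2s+1)\,\mathcal I c\,n/\log n\big\}^{1/(2s+1)}\Big\rfloor.$$

*Then, in the posterior,*

$$\frac{\operatorname{dist}(\beta,\beta_0)^2}{ck_n^{-2s}}\to1,\qquad \frac{\operatorname{dist}(\beta,T_{k_n}\beta_0)^2}{ck_n^{-2s}}\to0. \tag{3.2-2}$$

The prior thus adapts to every $s$ without tuning. Its squared error is of exact order $(\log n/n)^{2s/(2s+1)}$, however large $p$ is.

The spread of the posterior is of smaller order than its bias. Hence a smallest 95% credible ball for the index has coverage tending to zero, even after its radius is multiplied by any fixed constant.

## 3.3 Sampling from the Posterior Distribution

When $n/(p\log p)\to\infty$, Theorem 1 gives consistency under B1 for every ordering of the covariates. A sampler may still fail to reach the region where the posterior concentrates.

**Theorem 4.** *Consider the continuous model with $D=1$ and the spline prior, and assume B1 and B2. Suppose that $\beta_0$ vanishes outside its first $q=o(p)$ coordinates, that $n/p\to\infty$, and that $\log n=O(\log p)$.*

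*Take a Markov chain, possibly inhomogeneous, each of whose steps preserves the posterior and changes at most one angle. Start it from independent uniform angles, with the other parameters drawn from their conditional posterior. Then, for every $\zeta>0$, with probability tending to one,*

$$|\beta'\beta_0|\le1/n\quad\text{throughout the first }p^{(1/2-\zeta)p}\text{ steps}.$$

The theorem covers the angle update of Liang (2022, Section 2.3), which draws from a truncated normal proposal and accepts by the likelihood ratio. That update is reversible when the prior density of the angle is proportional to the normalizing constant of the proposal. This constant varies by at most a factor of two, so Section 2.2 allows it.

# CHAPTER 4. DISCUSSION

Uniform angles express a strong belief that the covariates listed last matter most. When the covariates have a natural order, as with coefficients in a basis expansion, this belief gives adaptive estimation, but the credible balls can be too small. When the order is arbitrary, the belief can cost a factor $\log p$ in sample size and can trap the sampler. Giving $\theta_j$ a density proportional to $\cos^{j-1}\theta_j$ makes the direction uniform and removes the extra factor.

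Our results are asymptotic and do not quantify the effect at $p=6$ or $p=10$, the dimensions simulated by Liang (2022). They use bounded ridge functions, fixed knots in the spline case, and a fixed range for $\theta_1$. Theorem 1 allows general designs, while the explicit constants use normality. The behavior at $\alpha=\alpha^*$ remains open.

# APPENDIX

Write $\epsilon=\epsilon_n$ and $\Delta=n\epsilon^2$. The constant $C$ may change from line to line. It does not depend on $n$, $p$ or the auxiliary numbers $\delta,\eta,\rho$ below.

## PROOF OF THEOREM 1

For a unit vector $c$, put

$$q_j=\frac{\epsilon}{\epsilon+r_j(c)},\qquad Q(c)=\prod_{j=0}^{p-2}q_j.$$

Given $\delta\in(0,1)$, the *effective depth* of $\beta$ is the least $k$ with $r_k(\beta)\le\delta\epsilon$. The next lemma bounds the prior mass near $c$ from both sides. The common factor $Q(c)$ will cancel from the posterior.

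**Lemma 1.** *Let $c$ be a unit vector of depth at most $k_0$, and let $\rho\ge1$.*

*(a) For $1\le k\le p$,*

$$\Pi\big(|\beta-c|\le\rho\epsilon,\ \beta\text{ has effective depth }k\big)\le Q(c)(3\rho)^{k_0}\Big(\frac{C\rho}{\delta\sqrt k}\Big)^k.$$

*(b) If $b\in\mathbb S$ has depth $k$ and $|b-c|\le\rho\epsilon$, then*

$$\Pi(|\beta-b|\le\delta\epsilon)\ge Q(c)\Big(\frac{\delta}{C\rho\sqrt k}\Big)^k.$$

*Proof.* Put $m=\min(k,p-1)$. If $m\le p-2$, let $\beta^{[m]}$ consist of $r_m(\beta)$ and the last $m$ coordinates of $\beta$. If $m=p-1$, let $\beta^{[m]}=\beta$. This map is 1-Lipschitz and sends $\mathbb S$ onto an $m$-dimensional half-sphere, with line element $\sum_{j<m}r_j^2\,d\theta_{p-1-j}^2$.

The density of $\beta^{[m]}$ with respect to surface measure is therefore within a factor $C^m$ of $\prod_{j<m}r_j(\beta)^{-1}$. A cap of chordal radius $a$ has area at most $(Ca/\sqrt m)^m$. If $a\le1$ and its center is in the half-sphere, its area inside the half-sphere is at least $(a/(C\sqrt m))^m$.

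(a) For $j<m$ we have $r_j(\beta)>\delta\epsilon$, and so

$$\epsilon+r_j(c)\le(1+\rho)\epsilon+r_j(\beta)\le(3\rho/\delta)\,r_j(\beta).$$

This gives $r_j(\beta)^{-1}\le3\rho q_j/(\delta\epsilon)$. For $m\le j\le p-2$ we have $r_j(c)\le(\delta+\rho)\epsilon$, which gives $1\le3\rho q_j$.

When $j\ge k_0$, we have $q_j=1$ and both bounds hold without the factor $3\rho$. Hence the density on the event is at most $C^m(\delta\epsilon)^{-m}(3\rho)^{k_0}Q(c)$. Multiply by the area of a cap of radius $\rho\epsilon$, and use $m^{-m/2}\le C^kk^{-k/2}$.

(b) Here $|\beta-b|=|\beta^{[m]}-b^{[m]}|$. On the ball, $r_j(\beta)\le r_j(c)+2\rho\epsilon\le2\rho\epsilon/q_j$. The density is thus at least $(C\rho\epsilon)^{-m}Q(c)$. Multiply by the lower bound for the area. ∎

Let $p_\lambda$ be the conditional density of $Y$ given $X$. Put $\ell_\lambda=\log(p_{\lambda_0}/p_\lambda)$ and $\Lambda(\lambda)=\exp\{-\sum_i\ell_\lambda(X_i,Y_i)\}$.

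**Lemma 2.** *(a) The divergence $K(\lambda)$ is within constant factors of $\|g-g_0\|^2+|\sigma-\sigma_0|^2$. Also $E_0\ell_\lambda^2\le CK(\lambda)$, and*

$$|K(\lambda)-K(\tilde\lambda)|\le C|\lambda-\tilde\lambda|\big(K(\tilde\lambda)^{1/2}+|\lambda-\tilde\lambda|\big).$$

*(b) For each small $\eta>0$ there is $C_\eta$ with the following property. Given $\tilde\lambda$ and $x>0$, there is an event $\mathcal E$ with $P_0(\mathcal E^c)\le e^{-\eta x}$ such that*

$$E_0[\Lambda(\lambda)1_{\mathcal E}]\le\exp\{-(1-C\eta)nK(\tilde\lambda)+x+C_\eta n|\lambda-\tilde\lambda|^2\}$$

*whenever $|\lambda-\tilde\lambda|\le1/C_\eta$.*

*Proof.* (a) Given $X$, the divergence is a smooth function of $(g(X),\sigma)$ on a fixed compact convex set. It vanishes only at the true value, where its gradient is zero and its Hessian is uniformly positive definite. By A1, $\|g-\tilde g\|\le C|\lambda-\tilde\lambda|$. These facts give both assertions about $K$. Moreover,

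$$|\ell_\lambda|\le C\big(|g(X)-g_0(X)|+|\sigma-\sigma_0|\big)(1+e^2),$$

where $e$ is the normal error in the continuous model and $e=0$ in the categorical model. Hence $E_0[\ell_\lambda^2\exp(\eta_0|\ell_\lambda|)]\le CK(\lambda)$ for some fixed $\eta_0>0$.

(b) The last bound and Taylor's formula give

$$E_0\exp(-\eta\ell_{\tilde\lambda})\le\exp\{-\eta(1-C\eta)K(\tilde\lambda)\}.$$

Put $y=-(1-C\eta)nK(\tilde\lambda)+x$ and $\mathcal E=\{\Lambda(\tilde\lambda)\le e^y\}$. Markov's inequality gives $P_0(\mathcal E^c)\le e^{-\eta x}$, and a change of measure gives $P_{\tilde\lambda}(\mathcal E)\le e^y$.

Let $a=1/\eta$. We claim that, for $|\lambda-\tilde\lambda|\le1/C_\eta$,

$$E_{\tilde\lambda}(p_\lambda/p_{\tilde\lambda})^a\le1+C_\eta|\lambda-\tilde\lambda|^2.$$

In the categorical model this is Taylor's formula, since all probabilities are bounded below and the linear term has mean zero. In the continuous model, the expectation given $X$ equals

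$$\frac{\sigma^{1-a}\tilde\sigma^a}{\sigma_a}\exp\Big\{\frac{a(a-1)(g-\tilde g)^2}{2\sigma_a^2}\Big\},\qquad\sigma_a^2=a\tilde\sigma^2+(1-a)\sigma^2.$$

The first factor is at most $1+C_\eta(\sigma-\tilde\sigma)^2$. The second is at most $1+C_\eta(g-\tilde g)^2$, because $g-\tilde g$ is bounded. This proves the claim.

Hölder's inequality now gives the required bound:

$$E_0[\Lambda(\lambda)1_{\mathcal E}]=P_\lambda(\mathcal E)\le\{E_{\tilde\lambda}(p_\lambda/p_{\tilde\lambda})^a\}^{n\eta}\,P_{\tilde\lambda}(\mathcal E)^{1-\eta}.\qquad∎$$

*Proof of the theorem.* Fix $\zeta\in(0,1)$ and put $J^*=\inf J_n$. Let $c_d$ be the truncation of $\beta_{0d}$ at a level attaining the minimum in A2. If that truncation is undefined, take $c_d=(0,\dots,0,1)'$. In both cases $|c_d-\beta_{0d}|\le C\epsilon$.

The largest depth $k_0$ of the $c_d$ satisfies $k_0\log k_0=O(\Delta)$. Since $\Delta\to\infty$, this gives $k_0=o(\Delta)$. Put $Q=\prod_dQ(c_d)$.

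Evaluating $J_n$ at $((c_d),f_0,\sigma_0)$ shows that $J^*=O(\Delta)$. Fix $R\ge1$ with $J^*+\Delta\le R^2\Delta/2$. By A3 and Lemma 2(a), for every $\rho\ge1$,

$$nK(\lambda)\le\rho^2\Delta\ \Longrightarrow\ (\beta_d)\text{ is within }C\rho\epsilon\text{ of a signed permutation of }(c_d). \tag{A.1}$$

Signed permutations leave $Q$ unchanged. We choose $\eta$ small in terms of $\zeta$ and $R$, then $\delta$ small in terms of all three, and then let $n\to\infty$.

**Step 1: the denominator.** Choose $\lambda^*$ with $J_n(\lambda^*)\le J^*+1$. Its depths $k_d^*$ are $o(\Delta)$. Let $U$ be the ball of radius $2\delta\epsilon$ about $\lambda^*$. By (A.1), Lemma 1(b) and A2,

$$\Pi(U)\ge Q\exp\Big\{-\tfrac12\sum_dk_d^*\log k_d^*-o(\Delta)\Big\}.$$

On $U$, Lemma 2(a) gives $nK\le nK(\lambda^*)+C\delta R\Delta$.

Let $\bar\ell$ be the prior average of $\ell_\lambda$ over $U$. Jensen's inequality gives $\int_U\Lambda\,d\Pi\ge\Pi(U)\exp\{-\sum_i\bar\ell(X_i,Y_i)\}$. The sum has mean at most $\sup_UnK$ and variance $O(\Delta)$. By Chebyshev's inequality, with probability tending to one,

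$$\int\Lambda\,d\Pi\ge Q\exp(-J^*-\zeta\Delta/4). \tag{A.2}$$

**Step 2: shells and large depths.** Let $\mathcal A$ be the set of parameters farther than $\zeta\epsilon$ from $M_n(\zeta)$. Its inner shell, indexed by $\rho=R$, is the part where $nK\le R^2\Delta$. Its outer shells, indexed by $\rho=2R,4R,\dots$, are the parts where $\rho^2\Delta/4<nK\le\rho^2\Delta$. All $o(\cdot)$ terms below are uniform in $\rho$.

By (A.1) and Lemma 1(a), the part of shell $\rho$ with effective depths $k_1,\dots,k_D$ has prior mass at most

$$Q\,(C\rho)^{Dk_0}\prod_d\Big(\frac{C\rho}{\delta\sqrt{k_d}}\Big)^{k_d}. \tag{A.3}$$

For $a>0$ we have $(a/\sqrt k)^k\le2^{-k}e^{2a^2}$. Summing (A.3) therefore bounds the mass of the whole shell by $Qe^{o(\rho^2\Delta)}$.

Put $k_\rho=\rho^2\Delta/\sqrt{\log\Delta}$. If $k>k_\rho$ and $n$ is large, then $C\rho/(\delta\sqrt k)\le\Delta^{-1/3}$. The part of the shell where some $k_d>k_\rho$ thus has mass at most

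$$Q\exp\{-\tfrac14\rho^2\Delta\sqrt{\log\Delta}\}.$$

Since $E_0\Lambda=1$, these parts together contribute at most $Qe^{-J^*-\Delta}$ to $E_0\int_{\mathcal A}\Lambda\,d\Pi$. We discard them.

**Step 3: cells and tests.** In the remainder of shell $\rho$, the last $\min(\lfloor k_\rho\rfloor,p)$ coordinates of each index lie in one of boundedly many balls of radius $C\rho\epsilon$. The other coordinates have norm at most $\delta\epsilon$. A $\delta\epsilon$-separated set in the $(f,\sigma)$ component has at most $e^{\psi(\delta\epsilon/3)}$ points.

We can therefore partition the remainder into cells of diameter at most $5\delta\rho\epsilon$ on which the effective depths are constant. The number of cells is at most

$$Ck_\rho^D(C/\delta)^{Dk_\rho}e^{\psi(\delta\epsilon/3)}=e^{o(\rho^2\Delta)}.$$

Choose a point $\lambda_i$ in each cell $\mathcal S_i$, and apply Lemma 2(b) with $x=\eta\rho^2\Delta$. This is allowed for small $\delta$, since $K$ is bounded and hence $\rho\epsilon$ is bounded over the nonempty shells. The intersection $\mathcal E$ of all the resulting events satisfies

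$$P_0(\mathcal E^c)\le\sum_\rho\exp\{o(\rho^2\Delta)-\eta^2\rho^2\Delta\}\to0.$$

Taking $25C_\eta\delta^2\le\eta$, we obtain

$$E_0\Big[1_{\mathcal E}\int_{\mathcal S_i}\Lambda\,d\Pi\Big]\le\Pi(\mathcal S_i)\exp\{-nK(\lambda_i)+C\eta\rho^2\Delta\}. \tag{A.4}$$

An outer shell thus contributes at most $Qe^{-\rho^2\Delta/8}$. The outer shells together contribute at most $2Qe^{-J^*-\Delta}$.

**Step 4: the inner shell.** Here $\rho=R$ and $k_d=o(\Delta)$, so (A.3) gives

$$\Pi(\mathcal S_i)\le Q\exp\Big\{-\tfrac12\sum_dk_d\log k_d+o(\Delta)\Big\}.$$

Truncate each index of $\lambda_i$ at its effective depth, and call the result $\tilde\lambda_i$. Then $|\tilde\lambda_i-\lambda_i|\le2\delta\epsilon<\zeta\epsilon$, so $\tilde\lambda_i\notin M_n(\zeta)$. By Lemma 2(a),

$$nK(\lambda_i)+\tfrac12\sum_dk_d\log k_d\ge J_n(\tilde\lambda_i)-C\delta R\Delta\ge J^*+\zeta\Delta-C\delta R\Delta.$$

Sum (A.4) over the $e^{o(\Delta)}$ cells and add the earlier contributions. For large $n$,

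$$E_0\Big[1_{\mathcal E}\int_{\mathcal A}\Lambda\,d\Pi\Big]\le Q\exp(-J^*-\zeta\Delta/2).$$

Markov's inequality and (A.2) prove (2.3-3). ∎

By a diagonal argument, (2.3-3) also holds for some sequence $\zeta_n\to0$. It therefore suffices to prove the assertions of Theorems 2 and 3 for *minimizing sequences*, meaning parameters with $J_n\le J^*+o(\Delta)$.

## PROOF OF THEOREM 2

Let $h_j$ be the orthonormal Hermite polynomials. For unit vectors $b$ and $c$,

$$E[h_j(X'b)h_l(X'c)]=1(j=l)\,(b'c)^j.$$

We may thus identify $h_j(X'b)$ isometrically with the tensor $b^{\otimes j}$. For an orthogonal projection $P$, conditional expectation given $PX$ acts on these tensors as $P^{\otimes j}$. Write $f_{0d}=\sum_ja_{dj}h_j$.

**Lemma 3.** *Under B1, in the continuous model, every $\lambda$ and $d$ satisfy*

$$\prod_{e=1}^D\sin\angle(\beta_e,\beta_{0d})\le C\|g-g_0\|. \tag{A.5}$$

*The bound remains true if components of $g_0$ other than the $d$-th are replaced by constants. Moreover, A3 holds in both models.*

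*Proof.* We use the classical apolarity argument for sums of powers. A bounded nonconstant function is not a polynomial, so $a_{dj}\ne0$ for some $j>D$.

Choose $u_0$ with $u_0'\beta_{0e}=1(e=d)$ and $|u_0|\le C$. For $e\ge1$, choose a unit vector $u_e\perp\beta_e$ with $u_e'\beta_{0d}=\sin\angle(\beta_e,\beta_{0d})$. Pair the degree-$j$ tensor of $g_0-g$ with

$$u_0^{\otimes(j-D)}\otimes u_1\otimes\cdots\otimes u_D.$$

Only the $d$-th component of $g_0$ survives, which gives (A.5).

If $\|g-g_0\|$ is small, (A.5) places a fitted direction near each true direction. The true directions are separated, so this matching is a bijection and all unmatched factors in (A.5) are bounded below. This proves A3, which is trivial when $\|g-g_0\|$ is not small. In the categorical model, apply the case $D=1$ to each component. ∎

*Proof of the theorem.* Take $\epsilon_n=1$ and put $t_d=k(\beta_d)/p$. Since $K$ and $t_d\log t_d$ are bounded, uniformly in $\lambda$,

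$$\frac{2J_n(\lambda)}{p\log p}=2\alpha K(\lambda)+\sum_dt_d+o(1). \tag{A.6}$$

Given $A$, keep the true components outside $A$. Replace those in $A$ by the best constants, with indexes of depth one, and optimize $\sigma$. This is allowed by B2 and gives $K=I(A)$. Hence

$$\frac{2J^*}{p\log p}\le\min_A\{2\alpha I(A)+D-|A|\}+o(1). \tag{A.7}$$

Extend $I$ to $x\in[0,1]^D$ as $\frac12\log(1+\sum_dv_dx_d)$ or $\sum_dP(Y\ge d)I_dx_d$, according to the model. Both extensions are concave. We shall attach to each $\lambda$ a vector $w\in[0,1]^D$ such that

$$K(\lambda)\ge I(\mathbf 1-w),\qquad\sum_dw_d\le\sum_dt_d+o(1). \tag{A.8}$$

By monotonicity, B3 holds uniformly in $t$. Thus $|B_0'u|^2\le k(u)/p+o(1)$ uniformly over unit vectors $u$.

*Continuous model.* Let $P$ project onto the span of $B$, and put $w_d=|P\beta_{0d}|^2$. Apply Gram–Schmidt to the fitted indexes in order of increasing depth, omitting dependent ones. The resulting vectors $u_e$ have depth at most $k(\beta_e)$. Therefore

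$$\sum_dw_d=\sum_e|B_0'u_e|^2\le\sum_et_e+o(1).$$

Put $\bar g=E[g_0(X)\mid PX]$ and $G_j=\sum_da_{dj}\beta_{0d}^{\otimes j}$. The range of $P^{\otimes j}$ lies in that of $P\otimes I_p^{\otimes(j-1)}$, so

$$\|g_0-\bar g\|^2=\sum_{j\ge1}|G_j-P^{\otimes j}G_j|^2\ge\sum_{j\ge1}\Big|\sum_da_{dj}\,(\beta_{0d}-P\beta_{0d})\otimes\beta_{0d}^{\otimes(j-1)}\Big|^2.$$

For $j\ge2$ the summands in $d$ are orthogonal. For $j=1$ at most one is nonzero, by B3. The right side therefore equals $\sigma_0^2\sum_dv_d(1-w_d)$.

Minimizing $K$ over $\sigma>0$ and using Pythagoras' theorem, we get

$$K(\lambda)\ge\frac12\log\Big\{1+\sum_dv_d(1-w_d)+\frac{\|g-\bar g\|^2}{\sigma_0^2}\Big\}. \tag{A.9}$$

This proves (A.8).

*Categorical model.* Put $Z_d=X'\beta_{0d}$ and $w_d=|B_0'\beta_d|^2\le t_d+o(1)$. With $\mathrm{kl}$ denoting the Bernoulli divergence, $K=\sum_dK_d$, where

$$K_d=E\Big[P_0(Y\ge d\mid X)\ \mathrm{kl}\big(\Phi(f_{0d}(Z_d)),\Phi(f_d(X'\beta_d))\big)\Big].$$

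Condition on $(Z_e)_{e\ne d}$. The first factor is then fixed and $Z_d$ remains standard normal. With $b=\beta_d'\beta_{0d}$, the squared conditional correlation of $Z_d$ and $X'\beta_d$ is $b^2/(b^2+1-w_d)\le w_d$. We read $0/0$ as zero.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) is equivalent to the following statement. The Ornstein–Uhlenbeck kernel with correlation $\tau$ multiplies relative entropy with respect to $N(0,1)$ by at most $\tau^2$.

Apply this to the two conditional laws of $Z_d$ given the Bernoulli outcome of stage $d$. It shows that $X'\beta_d$ carries conditional information at most $w_dI_d$ about that outcome. Any prediction from $X'\beta_d$ therefore has expected divergence at least $(1-w_d)I_d$. Thus

$$K_d\ge P(Y\ge d)\,I_d\,(1-w_d), \tag{A.10}$$

which proves (A.8).

*Conclusion.* The function $F(w)=2\alpha I(\mathbf 1-w)+\sum_dw_d$ is concave. Its value at the vertex $\mathbf 1_{A^c}$ is the expression minimized in (A.7). Jensen's inequality gives $F(w)\ge EF(\xi)$, where the $\xi_d$ are independent Bernoulli variables with means $w_d$. By (A.6)–(A.8), every minimizing sequence has $F(w)\to\min F$.

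In case (a), it follows that $w\to\mathbf 1_{(A^*)^c}$ and $K\to I(A^*)$.

In the continuous model, $O_d^2\le w_d\to0$ for $d\in A^*$. Also $\|g-\bar g\|\to0$ by (A.9). Let $g_*$ be $g_0$ with its components in $A^*$ replaced by their means. The Hermite expansion and the limit of $w$ give $\|\bar g-g_*\|\to0$. Applying (A.5) to $g_*$ gives $O_d\to1$ for $d\notin A^*$.

In the categorical model, (A.10) forces $K_d\to0$ for $d\notin A^*$. Lemma 3 then gives $\operatorname{dist}(\beta_d,\beta_{0d})\to0$. For $d\in A^*$ we have $B_0'\beta_d\to0$. These limits prove (a).

In case (b), $F(\mathbf 1)>\min F$, so $w$ stays away from $\mathbf 1$ along minimizing sequences. In either model, $\min_dO_d\to1$ along a subsequence would imply $w\to\mathbf 1$ along it. This proves (b). ∎

## PROOF OF THEOREM 3

(a) Write $f_0=\sum_ja_jh_j$ and $r_k=r_k(\beta_0)$. Then $\sum_jja_j^2=\mathcal I\sigma_0^2<\infty$.

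A minimizer $k$ of $C_n$ has $r_k^2=O(\epsilon^2)$, by A2. At the parameter $(T_k\beta_0,f_0,\sigma_0)$, dominated convergence gives

$$K=\sigma_0^{-2}\sum_ja_j^2\{1-(1-r_k^2)^{j/2}\}=\tfrac12\mathcal Ir_k^2+o(\epsilon^2).$$

Hence $2J^*\le\min C_n+o(\Delta)$.

Now take a minimizing sequence, and put $k=k(\beta)$ and $\tau=\beta'\beta_0$. Conditioning on $X'\beta$ gives

$$\|g-g_0\|^2\ge\sum_ja_j^2(1-\tau^{2j}).$$

Since $K=O(\epsilon^2)$, we have $1-\tau^2=O(\epsilon^2)$. Using $2K\ge\log(1+\|g-g_0\|^2/\sigma_0^2)$, we obtain $2K\ge\mathcal I(1-\tau^2)-o(\epsilon^2)$.

If $\vartheta$ is the angle between $\beta$ and $T_k\beta_0$, then $1-\tau^2=r_k^2+(1-r_k^2)\sin^2\vartheta$. Thus

$$2J_n\ge C_n(k)+n\mathcal I\sin^2\vartheta-o(\Delta).$$

Comparison with the upper bound on $J^*$ gives $C_n(k)\le\min C_n+o(\Delta)$ and $\sin\vartheta=o(\epsilon)$.

(b) Put $N=(n/\log n)^{1/(2s+1)}$ and $\epsilon=N^{-s}$, so that $\Delta=N\log n$. Let $R_k^2=\sum_{j>k}\gamma_j^2$. Then

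$$r_k^2=\frac{R_k^2-R_p^2}{1-R_p^2},\qquad R_p^2=o(\epsilon^2),$$

and A2 holds. If $k/N\to x\in(0,\infty)$, then

$$\frac{C_n(k)}\Delta\to\mathcal Icx^{-2s}+\frac{x}{2s+1}.$$

If $k/N$ tends to zero or infinity, this ratio tends to infinity. The limit function has a unique minimizer, given by $x^{2s+1}=2s(2s+1)\mathcal Ic$. Hence the level $k$ in part (a) satisfies $k/k_n\to1$. Finally,

$$|T_k\beta_0-T_{k_n}\beta_0|^2=O(|r_k^2-r_{k_n}^2|)=o(\epsilon^2),\qquad|T_{k_n}\beta_0-\beta_0|^2\sim ck_n^{-2s}.$$

These relations give (3.2-2). ∎

## PROOF OF THEOREM 4

We use a bottleneck argument of the kind used by Jerrum (1992). We may take $q\ge2$. Put $k=p-q$, so that $|\beta'\beta_0|\le r_k(\beta)$ and $r_k(\beta)$ is a product of $k$ cosines.

Let $G$ be the set where $r_k(\beta)\le1/n$ but some $k-1$ of these cosines have product greater than $1/n$. A chain that changes one angle at a time can leave $\{r_k\le1/n\}$ only from $G$.

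**Step 1: the prior mass of $G$.** On $[-\pi/2,\pi/2]$ we have $\cos\theta\le e^{-\theta^2/2}$. A product of cosines greater than $1/n$ therefore confines its angles to a ball of radius $(2\log n)^{1/2}$. Hence

$$\Pi(G\cup\{r_k>1/n\})\le k\Big(\frac{C\log n}{k-1}\Big)^{(k-1)/2}\le p^{-(1/2-o(1))p}. \tag{A.11}$$

This bound also holds for uniform angles. The chain thus starts in $\{r_k\le1/n\}$ with probability tending to one.

**Step 2: the integrated likelihood.** Let $m(\beta)$ be the likelihood integrated over $(f,\sigma)$. Let $L^\circ$ be the likelihood of the responses under $N(EY,\operatorname{Var}Y)$.

Consider spline coefficients within $1/n$ of $EY$, and $\sigma$ within $1/n$ of $(\operatorname{Var}Y)^{1/2}$. This set has prior mass at least $n^{-C}$. On it, the log likelihood differs from $\log L^\circ$ by at most $Cn^{-1}\sum_i(1+Y_i^2)$, whatever $\beta$ is. Therefore

$$\inf_\beta m(\beta)\ge L^\circ n^{-C}e^{-O_P(1)}. \tag{A.12}$$

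For an upper bound, write any spline as $\mu+au$, where $Eu(Z)=0$ and $Eu(Z)^2=1$. These functions $u$ form a bounded set in a finite-dimensional space of bounded Lipschitz functions.

The contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) states that coordinatewise 1-Lipschitz maps vanishing at zero at most double the expected supremum of the absolute value of a Rademacher sum. Apply symmetrization and this inequality to a basis of the spline space and to its pairwise products. Since $E[(1+Y^2)|X|^2]\le Cp$, the sample means of

$$u(X'\beta),\qquad u(X'\beta)^2,\qquad Yu(X'\beta)$$

are within $O_P(\sqrt{p/n})$ of their expectations, uniformly in $u$ and $\beta$.

The Hermite expansion gives $|\operatorname{Cov}(Y,u(X'\beta))|\le C|\beta'\beta_0|$. Uniformly on $G$, the sample covariance is thus $O_P(\sqrt{p/n})$, while the sample variance of $u(X'\beta)$ tends to one. By simple linear regression, every residual sum of squares on $G$ is at least $\sum_i(Y_i-\bar Y)^2-O_P(p)$.

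The scale $\sigma$ is bounded below, and the maximized normal likelihood with a constant mean is $L^\circ e^{O_P(1)}$. It follows that

$$\sup_Gm(\beta)\le L^\circ e^{O_P(p)}. \tag{A.13}$$

**Step 3: the chain.** Given the data, the initial law has density at most $C^p\int m\,d\Pi/\inf m$ with respect to the posterior. Every step preserves the posterior, so the same bound holds at all times. By (A.11)–(A.13), the probability of being in $G$ at any given time is at most

$$C^p\,\Pi(G)\,\frac{\sup_Gm}{\inf m}\le p^{-(1/2-o_P(1))p}.$$

A union bound over the first $p^{(1/2-\zeta)p}$ steps shows that, with probability tending to one, the chain does not visit $G$ during them. It then remains in $\{r_k\le1/n\}$. ∎
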